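\documentclass[leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\OO}{\mathcal{O}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Dv}{Div}

\begin{document}

\title{A pointwise maximum principle for stochastic $p$-Laplace equations
with controlled noise in a dynamical boundary condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a stochastic diffusion equation of $p$-Laplace type,
$1<p<\infty$, with a dynamical boundary condition, in a bounded Lipschitz
domain of dimension at least two. The control is a field on the boundary with
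values in an arbitrary separable metric space. It enters both the drift and the
Hilbert--Schmidt noise of the boundary equation. The lower order coefficients
are Lipschitz and $C^1$ in the state, and the costs are $C^1$ with derivatives
of linear growth. We prove that an optimal control minimizes the first order
Hamiltonian at almost every boundary point; no second order adjoint process
occurs. The adjoint process solves the backward equation by transposition in a
weighted space, and we prove its uniqueness only for $p=2$. Examples show that
the principle can fail in dimension one, and also when the controlled noise
acts in the interior.

\noindent\textbf{Keywords:} stochastic maximum principle, $p$-Laplacian,
dynamical boundary conditions, nonconvex control set, controlled diffusion

\noindent\textit{MSC 2020}: 93E20, 60H15, 49K45, 35K92
\end{abstract}

\section{Introduction}

Consider a bounded Lipschitz domain $\OO\subseteq\R^n$, its boundary $\Gamma$,
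the outer normal $\nu$ and a horizon $T>0$. Given a flux $\ba$ modelled on
$|\nabla y|^{p-2}\nabla y$ and a sequence $W$ of independent Brownian motions,
we study the system
\begin{equation}\label{state0}
\left\{
\begin{array}{ll}
dy=[\dv\ba(x,\nabla y)+f(x,y)]\,dt+g(x,y)\cdot dW
 &\text{in }(0,T)\times\OO,\\[3pt]
dy=[-\ba(\xi,\nabla y)\cdot\nu+f(\xi,y,u)]\,dt+g(\xi,y,u)\cdot dW
 &\text{on }(0,T)\times\Gamma,\\[3pt]
y(0)=y_0&\text{in }\bar\OO.
\end{array}
\right.
\end{equation}
The control $u(t,\xi)$ takes values in a separable metric space $U$. With $m$
denoting the sum of the volume measure on $\OO$ and the surface measure on
$\Gamma$, the cost to be minimized is
\begin{equation}\label{cost0}
J(u):=\E\int_0^T\Big[\int_\OO\ell(x,y)\,dx+\int_\Gamma\ell(\xi,y,u)\,d\xi\Big]dt
+\E\int_{\bar\OO}\psi(x,y(T))\,dm .
\end{equation}

Bonaccorsi and Z\u{a}linescu \cite[Theorem 3.3]{BZ} proved a maximum principle
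for this problem when $\ba$ is Lipschitz and strongly monotone, the noise is
additive and uncontrolled, and $U$ is convex. Their conclusion is local: the
derivative of the Hamiltonian in $u$ satisfies a variational inequality.
Earlier, Guatteri \cite{Gua} had treated noise and control at the ends of an
interval. Local conditions for locally monotone equations are given by
Coayla-Teran \cite{Coa}. The closest later work known to us is that of Ciotir,
Forcadel, Visconti and Zidani \cite{CFVZ}. They treat coercive monotone
operators with bounded derivative in a triple of Hilbert spaces, and obtain
global minimization of the Hamiltonian when the diffusion is not controlled.
They mention operators of polynomial growth as a possible extension.

For the stochastic $p$-Laplace equation, the existence of optimal controls is
studied by Majee \cite{Maj}. Optimality conditions for deterministic equations
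with such nonlinearities are due to Casas and Fern\'andez \cite{CF} and to
Casas, Fern\'andez and Yong \cite{CFY}; see also Lou and Luan \cite{LL}.

When $U$ is not convex and the diffusion is controlled, the usual necessary
condition is that of Peng \cite{Pen}. It needs second derivatives of the data
and a second adjoint process. It has been extended to semilinear evolution
equations by Du and Meng \cite{DM}, Fuhrman, Hu and Tessitore \cite{FHT},
L\"u and Zhang \cite{LZ}, and Stannat and Wessels \cite{SW}. These results do
not cover a nonlinear principal part.

Our main result is Theorem \ref{Th:main}. For $n\ge2$, under the hypotheses of
Section 2, it gives for each optimal pair $(Y,u^*)$ an adjoint process $(P,Q)$
such that, almost everywhere on $\Omega\times(0,T)\times\Gamma$,
\begin{equation}\label{intro}
u^*(t,\xi)\ \text{ minimizes }\
v\mapsto f(\xi,Y,v)P+g(\xi,Y,v)\cdot Q+\ell(\xi,Y,v)\ \text{ over }U.
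\end{equation}
For problem \eqref{state0}--\eqref{cost0} this goes beyond \cite{BZ} and
\cite{CFVZ} in two ways. First, every $p\in(1,\infty)$ is allowed, including
the degenerate and the singular $p$-Laplacian. Second, the minimum is global
although $U$ is arbitrary and the noise is controlled, and yet the condition
has no second order term and uses only first derivatives of the data. For $p=2$
the pair $(P,Q)$ is the unique variational solution of the adjoint equation.
For $p\ne2$ it is a solution by transposition, and we do not claim uniqueness.
In the singular case the equation is tested only against processes of finite
weighted energy.

The proof has two parts. We first show that controls which oscillate rapidly
along $\Gamma$ produce the linear average of their diffusion coefficients. The
oscillating noise feeds a nonvanishing amount of energy into the system, so the
gradients do not converge strongly. The nonlinear flux is nevertheless
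unaffected in the limit, because this energy enters through the boundary. For
noise controlled in the interior, \eqref{intro} is false
(Proposition \ref{P:interior}). Next, since we do not know whether the state is
differentiable in the control for $p\ne2$, we compare its difference quotients
with arbitrary test processes. The error is bounded by the residual of the test
process in the linearized equation, and a separation argument yields the
adjoint process.

Several tools are borrowed. Oscillating perturbations of controls are classical
in deterministic problems \cite{LY,Cas}. Lemma \ref{L:det} uses the
localization behind the div--curl lemma of Murat and Tartar \cite{Mur}.
Weighted spaces for the linearized $p$-Laplacian come from \cite{CF},
transposition solutions of backward equations from \cite{LZ}, and the last step
is a form of exact penalization \cite{Cla}.

Section 2 contains the hypotheses and the well-posedness of the state equation.
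In Section 3 we discuss the adjoint equation, carry out the two steps above and
prove the maximum principle. Section 4 contains the counterexamples.

\section{Preliminaries}

Let $H:=L^2(\bar\OO,m)=L^2(\OO)\times L^2(\Gamma)$, with inner product
$\langle\cdot,\cdot\rangle$, and fix $y_0\in H$. Let $K$ be the space of square
summable sequences and $H_K:=L^2(\bar\OO,m;K)$, which is the space of
Hilbert--Schmidt operators from $K$ to $H$. The norms of $H$ and $H_K$ are both
written $\|\cdot\|$. For $1<r<\infty$ put
\[
V_r:=\{y\in H\mid y|_\OO\in W^{1,r}(\OO),\ y|_\Gamma\text{ is the trace of }
y|_\OO\},\qquad\|y\|_{V_r}:=\|y\|+\|\nabla y\|_{L^r(\OO)}.
\]
We fix $p\in(1,\infty)$ and set $p':=p/(p-1)$, $V:=V_p$. The space $V$ is
separable, reflexive and dense in $H$, so $V\subseteq H\subseteq V^*$; the
duality is again written $\langle\cdot,\cdot\rangle$. By Rellich's theorem and
the compactness of the trace for $p>1$,
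\begin{equation}\label{compact}
V\hookrightarrow L^1(m)\quad\text{compactly}.
\end{equation}
For $F\in L^{p'}(\OO;\R^n)$ define $\Dv F\in V^*$ by
$\langle\Dv F,\varphi\rangle:=-\int_\OO F\cdot\nabla\varphi\,dx$. Formally it is
$\dv F$ in $\OO$ and $-F\cdot\nu$ on $\Gamma$.

The filtration $(\mathcal F_t)$ is the augmented filtration of
$W=(W_j)_{j\ge1}$. All processes and random fields below are progressively
measurable. We write $\Sigma:=\Omega\times(0,T)\times\OO$. The progressive
subspaces of $L^2(\Omega\times(0,T);H)$ and $L^2(\Omega\times(0,T);H_K)$ are
denoted by $\LL^2$ and $\LL^2_K$, with norm $\|\cdot\|_2$.

Fix $\delta,c_0,c_1>0$ and $\kappa\ge0$, with $\kappa>0$ if $p=2$. Fix also
$\rho_0\in H$ and a Borel function $\rho\ge0$ on $\bar\OO\times U$ with
$\rho(\cdot,v)\in H$ for each $v\in U$. We assume the following.

\begin{description}
\item[(A$_0$)] $\ba:\OO\times\R^n\to\R^n$ is a Carath\'eodory function,
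$\ba(\cdot,0)\in L^{p'}(\OO;\R^n)$, and $\ba(x,\cdot)$ is $C^1$ on
$\{\zeta\mid\kappa+|\zeta|>0\}$.

\item[(A$_1$)] On that set, for all $\eta\in\R^n$,
\[
|D_\zeta\ba(x,\zeta)|\le c_0(\kappa+|\zeta|)^{p-2},\qquad
D_\zeta\ba(x,\zeta)\eta\cdot\eta\ge\delta(\kappa+|\zeta|)^{p-2}|\eta|^2 .
\]

\item[(C$_0$)] $f,\ell:\bar\OO\times\R\times U\to\R$ and
$g:\bar\OO\times\R\times U\to K$ are Borel, $C^1$ in $y$ and continuous in $u$.
For $x\in\OO$, the functions $f,g,\ell,\rho$ do not depend on $u$.

\item[(C$_1$)] $|f_y|+|g_y|\le c_1$ and $|f(x,0,u)|+|g(x,0,u)|\le\rho(x,u)$.

\item[(L)] $|\ell(x,0,u)|\le\rho(x,u)^2$ and
$|\ell_y(x,y,u)|\le\rho(x,u)+c_1|y|$.

\item[(F)] $\psi:\bar\OO\times\R\to\R$ is Borel and $C^1$ in $y$, with
$\psi(\cdot,0)\in L^1(m)$ and $|\psi_y(x,y)|\le\rho_0(x)+c_1|y|$.
\end{description}

The case $p<2$, $\kappa=0$ is called \emph{singular}. The setting of \cite{BZ}
is included: there $p=2$, $f=0$ in $\OO$, $f=-\gamma$ on $\Gamma$, $g$ depends
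only on $x$, and $\rho$ grows linearly in $u$. We usually omit the argument
$x$.

For $\tau:=\kappa+|\zeta|+|\eta|>0$ let
$A(\zeta,\eta):=\int_0^1D_\zeta\ba(\zeta+s\eta)\,ds$. Then
\begin{equation}\label{secant}
\ba(\zeta+\eta)-\ba(\zeta)=A(\zeta,\eta)\eta,\qquad
|A(\zeta,\eta)|\le C\tau^{p-2},\qquad
A(\zeta,\eta)\eta'\cdot\eta'\ge c\,\tau^{p-2}|\eta'|^2
\end{equation}
for all $\eta'\in\R^n$, where $c,C>0$ depend only on $p,\delta,c_0$. Indeed,
distinguishing the cases $|\eta|\le\tau/4$ and $|\eta|>\tau/4$, one finds
$s_0\in[0,1]$ such that
$\frac14|s-s_0|\tau\le\kappa+|\zeta+s\eta|\le\tau$ on $[0,1]$, and $p-2>-1$.
In particular $\ba$ is monotone, and
\begin{equation}\label{growth}
|\ba(\zeta)|\le|\ba(0)|+C(1+|\zeta|^{p-1}),\qquad
\ba(\zeta)\cdot\zeta\ge c|\zeta|^p-C(1+|\ba(0)|^{p'}).
\end{equation}

Let $F\in L^{p'}(\Sigma;\R^n)$, $\alpha\in\LL^2$ and $\beta\in\LL^2_K$. An
\emph{It\^o process with data} $(F,\alpha,\beta)$ is an adapted
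$X\in L^2(\Omega;C([0,T];H))$, with values in $V$ almost everywhere and
$\nabla X\in L^p(\Sigma;\R^n)$, such that
\[
X(t)=X(0)+\int_0^t(\Dv F+\alpha)\,ds+\int_0^t\beta\cdot dW\quad\text{in }V^*.
\]
For such a process the It\^o formula of \cite[Theorem 2.1]{GS}, applied to the
spaces $V,H$ with exponents $p,2$, reads
\begin{equation}\label{ito}
d\|X\|^2=\Big(-2\int_\OO F\cdot\nabla X\,dx+2\langle\alpha,X\rangle
+\|\beta\|^2\Big)dt+2\langle X,\beta\cdot dW\rangle .
\end{equation}
The last term defines a martingale.

\begin{lemma}\label{L:frozen}
For $(\alpha,\beta)\in\LL^2\times\LL^2_K$ there is a unique It\^o process
$X=S(\alpha,\beta)$ with $X(0)=y_0$ and data $(\ba(\nabla X),\alpha,\beta)$. If
also $X'=S(\alpha',\beta')$, then
\begin{gather}
\E\sup_{t\le T}\|X(t)\|^2+\int_\Sigma|\nabla X|^p
\le C\big(1+\|\alpha\|_2^2+\|\beta\|_2^2\big),\label{bound}\\
\E\sup_{s\le t}\|X(s)-X'(s)\|^2\le
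C\,\E\int_0^t\big(\|\alpha-\alpha'\|^2+\|\beta-\beta'\|^2\big)ds .\label{lip}
\end{gather}
The map $(\alpha,\beta)\mapsto\nabla S(\alpha,\beta)$ is continuous into
$L^p(\Sigma;\R^n)$.
\end{lemma}

\begin{proof}
The estimates, and hence uniqueness, follow from \eqref{secant}--\eqref{ito}
and the inequalities of Burkholder and Gronwall. With $\eta=\nabla X'-\nabla X$
and $\tau=\kappa+|\nabla X|+|\eta|$, the same computation bounds
$\int_\Sigma\tau^{p-2}|\eta|^2$ by the right side of \eqref{lip} at $t=T$. For
$p\ge2$ this integral dominates $\int_\Sigma|\eta|^p$. For $p<2$,
\[
\int_\Sigma|\eta|^p\le\Big(\int_\Sigma\tau^{p-2}|\eta|^2\Big)^{p/2}
\Big(\int_\Sigma\tau^p\Big)^{1-p/2}.
\]
Thus $\nabla X$ depends on $(\alpha,\beta)$ uniformly continuously on bounded
sets. By truncation, it remains to prove existence when $\|\alpha\|$ is bounded.

Since $\langle\Dv F,1\rangle=0$, the component of $X$ along the constants is
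given explicitly by $\alpha$ and $\beta$. The other component solves a closed
equation in the orthogonal complement $H^0$ of the constants. On $V\cap H^0$ we
have $\|y\|_V^p\le C(1+\|y\|^2+\|\nabla y\|_{L^p}^p)$; for $p>2$ this uses
Poincar\'e's inequality. By \eqref{growth}, the drift of that equation is
hemicontinuous, monotone, coercive of order $p$ and bounded of order $p-1$.
Under these conditions \cite[Theorem 4.2.4]{PR} provides a solution.
\end{proof}

A \emph{control} is a progressively measurable field
$u:\Omega\times[0,T]\times\Gamma\to U$ with $\rho(\cdot,u)\in\LL^2$. A
\emph{mixed control} is a formal finite convex combination
$\mu=\sum_i\lambda_i[u_i]$ of controls. For it we put
\[
f^\mu(y):=\sum_i\lambda_if(y,u_i),\qquad g^\mu(y):=\sum_i\lambda_ig(y,u_i),
\qquad\ell^\mu(y):=\sum_i\lambda_i\ell(y,u_i).
\]
Note that we average the diffusion coefficient itself, and not the covariance.

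\begin{theorem}
For each mixed control $\mu$ there is a unique $Y^\mu\in\LL^2$ such that
$Y^\mu=S(f^\mu(Y^\mu),g^\mu(Y^\mu))$.
\end{theorem}

\begin{proof}
By (C$_1$) and \eqref{lip}, the right side defines a contraction for the norm
$(\E\int_0^Te^{-Mt}\|\cdot\|^2dt)^{1/2}$ when $M$ is large.
\end{proof}

We set
\[
J(\mu):=\E\int_0^T\!\!\int\ell^\mu(Y^\mu)\,dm\,dt+\E\int\psi(Y^\mu(T))\,dm .
\]
For $\mu=[u]$ we obtain the variational solution $Y^u$ of \eqref{state0} and the
cost \eqref{cost0}. A control is \emph{optimal} if it minimizes $J$ among
ordinary controls.

The next lemma is a one-sided form of Pardoux's It\^o formula \cite{Par}. We
prove it because of the special form of $V$.

\begin{lemma}\label{L:convex}
Let $X$ be an It\^o process with data $(F,\alpha,\beta)$, such that $X(0)=0$ and
$F\cdot\nabla X\ge0$ a.e. Let $\Phi\in C^2(\R)$ be convex, with $\Phi(0)=0$ and
$\Phi''$ bounded and Lipschitz. Then, for all $t$,
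\[
\E\int\Phi(X(t))\,dm\le
\E\int_0^t\!\!\int\big(\Phi'(X)\alpha+\tfrac12\Phi''(X)|\beta|^2\big)dm\,ds .
\]
\end{lemma}

\begin{proof}
Extend $X,F,\alpha,\beta$ by zero to negative times and call the left side
$\phi(t)$. For $s-\varepsilon\le r\le s$ put
$X_{\varepsilon,s}(r):=X(s-\varepsilon)+\int_{s-\varepsilon}^r\beta\cdot dW$.
By convexity,
\[
\Phi(X(s))\le\Phi(X_{\varepsilon,s}(s))
+\Phi'(X(s))\big(X(s)-X_{\varepsilon,s}(s)\big).
\]
For the first term we use the scalar It\^o formula at $m$-almost every point.
For the second we test the equation with $\Phi'(X(s))\in V$. For a.e.\ $s$ this
gives
\begin{multline*}
\phi(s)-\phi(s-\varepsilon)\le\E\int_{s-\varepsilon}^s\Big[
-\int_\OO\Phi''(X(s))\nabla X(s)\cdot F(r)\,dx\\
+\int\Big(\Phi'(X(s))\alpha(r)
+\tfrac12\Phi''(X_{\varepsilon,s}(r))|\beta(r)|^2\Big)dm\Big]dr .
\end{multline*}
Divide by $\varepsilon$, integrate over $s\in(0,t)$ and let $\varepsilon\to0$.
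The left side tends to $\phi(t)$, since $\phi$ is continuous. The time averages
of $F$ and $\alpha$ converge in $L^{p'}$ and $\LL^2$. Moreover
$\sup_{s,r}\|X_{\varepsilon,s}(r)-X(r)\|\to0$ a.s., by continuity of paths.
Since $\Phi''$ is bounded and Lipschitz, we may therefore replace
$X_{\varepsilon,s}(r)$ by $X(r)$ in the last term: this is clear on
$\{|\beta|\le R\}$, and the remaining part is uniformly small for large $R$. The
limit of the first term is nonpositive.
\end{proof}

\section{Maximum principle}

\subsection{The adjoint equation}

Fix a control $u$ and let $Y=Y^u$. Unless other arguments are shown,
$f_y,g_y,\ell_y$ are evaluated at $(Y,u)$ and $\psi_y$ at $Y(T)$. On $\Sigma$ put
\[
w:=(\kappa+|\nabla Y|)^{p-2}\in[0,\infty],\qquad N:=\{\kappa+|\nabla Y|=0\},
\]
with the convention $0\cdot\infty=0$. Let $A_0:=D_\zeta\ba(\nabla Y)$ off $N$
and $A_0:=0$ on $N$. Let $L^2_w$ be the Hilbert space of progressive fields
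$\Pi:\Sigma\to\R^n$ that vanish on $N$ and satisfy
$\int_\Sigma w|\Pi|^2<\infty$. Define $L^2_{1/w}$ in the same way. These two
spaces are dual to each other.

A \emph{test process} is an It\^o process $z$ with $z(0)=0$, together with a
choice of its data $(G,\alpha,\beta)$, such that
\begin{equation}\label{test}
\int_\Sigma\big(w|\nabla z|^2+w^{-1}|G|^2\big)<\infty .
\end{equation}
On $N$ this forces $G=0$ if $p>2$, and $\nabla z=0$ if $p<2$. For $p=2$ the set
$N$ is empty. Test processes form a linear space $\mathcal T$. On it we define
the linearized state operator and the linearized cost:
\begin{align*}
\Lambda z&:=\big(\one_{N^c}(G-A_0\nabla z),\ \alpha-f_yz,\ \beta-g_yz\big)
\in\mathcal R:=L^2_{1/w}\times\LL^2\times\LL^2_K,\\
\mathcal L(z)&:=\E\langle\psi_y,z(T)\rangle
+\E\int_0^T\langle\ell_y,z\rangle\,dt .
\end{align*}
The continuous linear functionals on $\mathcal R$ are the triples
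$\pi=(\Pi,P,Q)\in L^2_w\times\LL^2\times\LL^2_K$, acting by
\[
\pi(r_0,r_1,r_2):=-\int_\Sigma\Pi\cdot r_0
+\E\int_0^T\!\!\int(Pr_1+Q\cdot r_2)\,dm\,dt .
\]
We call $\pi$ a \emph{solution of the adjoint equation} if
\begin{equation}\label{adjoint}
\mathcal L(z)=\pi(\Lambda z)\qquad\text{for all }z\in\mathcal T .
\end{equation}
The next theorem shows that \eqref{adjoint} expresses the backward equation
\[
-dP=\big[\Dv(A_0^\top\nabla P)+f_yP+g_y\cdot Q+\ell_y\big]dt-Q\cdot dW,
\qquad P(T)=\psi_y .
\]

\begin{theorem}\label{Th:adj}
Let $(\Pi,P,Q)$ solve \eqref{adjoint}.
\begin{enumerate}
\item[(i)] If $\varphi\in V$ and $\int_\Sigma w|\nabla\varphi|^2<\infty$, then,
a.s.\ for a.e.\ $t$,
\begin{multline}\label{bsde}
\langle P(t),\varphi\rangle=\langle\psi_y,\varphi\rangle
+\int_t^T\Big[-\int_\OO A_0^\top\Pi\cdot\nabla\varphi\,dx
+\langle f_yP+g_y\cdot Q+\ell_y,\varphi\rangle\Big]ds\\
-\int_t^T\langle\varphi,Q\cdot dW\rangle .
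\end{multline}
This covers all $\varphi\in V$ if $p\ge2$, and all Lipschitz $\varphi$ if $p<2$
and $\kappa>0$.

\item[(ii)] If $p\le2$ or $\kappa>0$, then
$P\in L^r(\Omega\times(0,T);V_r)$ with $r=\min\{p,2\}$, and $\Pi=\nabla P$. If
$p>2$, there are $V$-valued processes $P_j\to P$ in $\LL^2$ with
$\int_\Sigma w|\nabla P_j-\Pi|^2\to0$.

\item[(iii)] If $p=2$, the solution is unique, and $(P,Q)$ is the variational
solution of the backward equation.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $h\in L^1(\Omega\times(0,T))$ be the bracket in \eqref{bsde}, and put
$\Xi:=\langle\psi_y,\varphi\rangle$ and $q:=\int Q\varphi\,dm$. Suppose that the
real process $\chi(t)=\int_0^t\alpha_0\,ds+\int_0^t\beta_0\cdot dW$ is bounded,
with $\alpha_0,\beta_0$ square integrable. Then $\chi\varphi$ is a test process
with $G=0$, and \eqref{adjoint} becomes
\[
\E\Big[\chi(T)\Xi+\int_0^T\chi h\,dt\Big]
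=\E\int_0^T\big(\alpha_0\langle P,\varphi\rangle+\beta_0\cdot q\big)dt .
\]
Taking $\beta_0=0$ and $\alpha_0$ bounded, we find
$\langle P(t),\varphi\rangle=\E[\Xi+\int_t^Th\,ds\mid\mathcal F_t]$ for
a.e.\ $t$. By martingale representation we may also take
$\chi(t)=\E[\chi_T\mid\mathcal F_t]$, for any bounded centred
$\mathcal F_T$-measurable $\chi_T$. This shows that
$\Xi+\int_0^Th\,ds-\int_0^Tq\cdot dW$ is constant. The two facts give
\eqref{bsde}. The last assertion follows from H\"older's inequality for $p\ge2$,
and from the boundedness of $w$ for $p<2$, $\kappa>0$.

(ii) Let $\mathcal X$ be the progressive subspace of $L^p(\Sigma;\R^n)$ if
$p\le2$. If $p>2$, let $\mathcal X:=L^2_w$ and disregard values on $N$. Since
$\nabla Y\in L^p$, H\"older's inequality shows in both cases that $\mathcal X$
contains $\Pi$ and all progressive $L^p$ fields. It also shows that each element
of $\mathcal X^*$ is given by a field $G\in L^{p'}$ with
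$\int_\Sigma w^{-1}|G|^2<\infty$.

Consider in $\LL^2\times\mathcal X$ the span of the pairs
$\one_E(\varphi,\nabla\varphi)$, with $\varphi\in V$ and
$E\subseteq\Omega\times(0,T)$ progressive. If $(\alpha,-G)$ annihilates it, then
$\Dv G+\alpha=0$ a.e. So $z=0$ with data $(G,\alpha,0)$ is a test process, and
\eqref{adjoint} says that $(\alpha,-G)$ annihilates $(P,\Pi)$. By the
Hahn--Banach theorem, $(P,\Pi)$ lies in the closure of the span. This proves the
second assertion. If $p\le2$ or $\kappa>0$, then $\mathcal X$ embeds
continuously in $L^r(\Sigma;\R^n)$, which proves the first.

(iii) By (i) and (ii), $P\in L^2(\Omega\times(0,T);V)$ and the backward equation
holds in $V^*$. For the difference of two solutions, \eqref{ito} on $[t,T]$ gives
\[
\E\|P(t)\|^2+\tfrac12\E\int_t^T\|Q\|^2ds\le C\,\E\int_t^T\|P\|^2ds
\quad\text{for a.e.\ }t,
\]
and Gronwall's lemma applies.
\end{proof}

\subsection{Approximation of mixed controls}

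\begin{proposition}\label{P:relax}
Assume that $n\ge2$, or that $g$ does not depend on $u$. For each mixed control
$\mu$ there are controls $v_k$ such that $Y^{v_k}\to Y^\mu$ in $\LL^2$,
$Y^{v_k}(T)\to Y^\mu(T)$ in $L^2(\Omega;H)$, and $J(v_k)\to J(\mu)$.
\end{proposition}

The proof rests on a deterministic lemma: a weakly small forcing carried by
$\Gamma$ has a small effect, provided only that the energy stays bounded. Choose
a sequence $(\varphi_j)$ dense in the unit ball of $V$, and put
\[
|h|_-^2:=\sum_{j\ge1}2^{-j}\langle h,\varphi_j\rangle^2,\qquad h\in V^*.
\]

\begin{lemma}\label{L:det}
Let $(D_k)$ be bounded in $L^p(0,T;V)$ and $(F_k)$ be bounded in
$L^{p'}((0,T)\times\OO;\R^n)$, with $F_k\cdot\nabla D_k\ge0$ a.e. Suppose that
\[
D_k(t)=\int_0^t\Dv F_k\,ds+M_k(t),
\]
where $M_k\in C([0,T];H)$ vanishes in $\OO$ and $\sup_t|M_k(t)|_-\to0$. Then
$D_k\to0$ in $L^1(0,T;L^1(m))$.
\end{lemma}

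\begin{proof}
It suffices to argue along a subsequence on which $D_k\rightharpoonup D$ and
$F_k\rightharpoonup F$. Then $|D_k(t)-\int_0^t\Dv F\,ds|_-\to0$ boundedly for
a.e.\ $t$. Hence $D(t)=\int_0^t\Dv F\,ds$. A bounded sequence in $V$ that tends
to zero for $|\cdot|_-$ tends to zero weakly in $V$, and so strongly in $L^1(m)$
by \eqref{compact}. Consequently, for each $\varepsilon>0$,
\[
\|y\|_{L^1(m)}\le\varepsilon\|y\|_V+C_\varepsilon|y|_-,\qquad y\in V .
\]
It follows that $D_k\to D$ in $L^1(0,T;L^1(m))$.

Since $M_k$ vanishes in $\OO$, we have $\partial_tD_k=\dv F_k$ in the sense of
distributions on $(0,T)\times\OO$. Let $\sigma(r):=\sqrt{1+r^2}$ and
$0\le\phi\in C_c^\infty((0,T)\times\OO)$. Mollify the equation in $(t,x)$,
multiply it by $\phi$ times $\sigma'$ of the mollified solution, and remove the
mollification. This gives
\[
\iint\phi\,\sigma''(D_k)\,F_k\cdot\nabla D_k
=\iint\partial_t\phi\;\sigma(D_k)-\iint\sigma'(D_k)\,F_k\cdot\nabla\phi .
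\]
The same identity holds for $(D,F)$. The right sides converge, because
$\sigma(D_k)\to\sigma(D)$ in $L^1$ and $\sigma'(D_k)\to\sigma'(D)$ in $L^p$.
Therefore $\iint\phi\,\sigma''(D)F\cdot\nabla D\ge0$ for all such $\phi$. As
$\sigma''>0$, we get $F\cdot\nabla D\ge0$ a.e.

The limit equation has no forcing, and $D\in L^p(0,T;V)$,
$\partial_tD\in L^{p'}(0,T;V^*)$. Its energy identity yields
$\|D(t)\|^2=-2\int_0^t\int_\OO F\cdot\nabla D\le0$. Thus $D=0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{P:relax}]
Let $\mu=\sum_i\lambda_i[u_i]$. In this proof $Y$ stands for $Y^\mu$.

\emph{1. The controls.} Suppose first that $n\ge2$, so that the surface measure
has no atoms. Divide $\Gamma$ into finitely many Borel cells of diameter less
than $1/k$, and divide each cell into parts whose measures are in the
proportions $\lambda_i$. Let $E_i^k$ be the union of the $i$-th parts and
$\chi_i^k:=\one_{E_i^k}-\lambda_i\one_\Gamma$. Then
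\begin{equation}\label{weak}
\Big|\int\chi_i^k\,\phi\,dm\Big|\to0\qquad\text{for all }\phi\in L^1(m;K).
\end{equation}
This is clear for continuous $\phi$ and follows in general by density. Define
the control $v_k:=u_i$ on $E_i^k$, and set
\[
X_k:=S\big(f(Y,v_k),g(Y,v_k)\big),\qquad D_k:=X_k-Y .
\]
Then $D_k(0)=0$, and $D_k$ is an It\^o process with data
\[
F_k=\ba(\nabla X_k)-\ba(\nabla Y),\qquad
\alpha_k=\sum_i\chi_i^kf(Y,u_i),\qquad\beta_k=\sum_i\chi_i^kg(Y,u_i).
\]
We have $F_k\cdot\nabla D_k\ge0$. The fields $\alpha_k,\beta_k$ vanish in $\OO$,
and
\[
|\alpha_k|+|\beta_k|\le h:=\sum_i\big(|f(Y,u_i)|+|g(Y,u_i)|\big)\in\LL^2 .
\]
Let $M_k(t):=\int_0^t\alpha_k\,ds+\int_0^t\beta_k\cdot dW$. By Doob's
inequality, \eqref{weak} and dominated convergence,
\[
\E\sup_t|M_k(t)|_-^2\le C\sum_j2^{-j}\,\E\int_0^T
\Big(\langle\alpha_k,\varphi_j\rangle^2
+\Big|\int\beta_k\varphi_j\,dm\Big|^2\Big)dt\to0 .
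\]
If $n=1$ and $g$ does not depend on $u$, we divide $(0,T)$ instead of $\Gamma$.
Then $\beta_k=0$, and the analogue of \eqref{weak} on $(0,T)$, with
equicontinuity, gives $\sup_t\|M_k(t)\|\to0$ a.s. In both cases
$\sup_t|M_k(t)|_-\to0$ in probability.

\emph{2. Convergence in measure.} By \eqref{growth} and \eqref{bound}, the
variables
\[
\mathcal E_k:=\|D_k\|_{L^p(0,T;V)}+\|F_k\|_{L^{p'}((0,T)\times\OO)}
\]
are bounded in probability. Let $R,\varepsilon>0$. Arguing by contradiction from
Lemma \ref{L:det}, we find a deterministic $\varepsilon'>0$ such that
$\mathcal E_k\le R$ and $\sup_t|M_k|_-\le\varepsilon'$ together imply
$\|D_k\|_{L^1(0,T;L^1(m))}\le\varepsilon$. Hence
\[
\limsup_k\mathbb P\big(\|D_k\|_{L^1(0,T;L^1(m))}>\varepsilon\big)
\le\sup_k\mathbb P(\mathcal E_k>R).
\]
Letting $R\to\infty$, we see that $D_k\to0$ in measure on
$\Omega\times(0,T)\times\bar\OO$.

\emph{3. Convergence in mean square.} Apply Lemma \ref{L:convex} with
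$\Phi(0)=\Phi'(0)=0$ and $\Phi''(r)=\min\{1,(|r|-1)^+\}$. Writing
$h_k:=h\one_{\{|D_k|>1\}}$, we get
\[
\sup_t\E\int\Phi(D_k(t))\,dm\le\|D_k\|_2\|h_k\|_2+\tfrac12\|h_k\|_2^2\to0 .
\]
Here $\|D_k\|_2$ is bounded by \eqref{bound}, and $\|h_k\|_2\to0$ by Step 2.
Since $r^2\le C(\Phi(r)+\min\{1,r^2\})$, it follows that $\|D_k\|_2\to0$. By
\eqref{ito},
\[
\E\|D_k(T)\|^2\le\E\|D_k(s)\|^2+\E\int_s^T\big(\|D_k\|^2+\|h\|^2\big)dt .
\]
Average over $s\in(T-\varepsilon,T)$, let $k\to\infty$, and then let
$\varepsilon\to0$. This gives $\E\|D_k(T)\|^2\to0$.

\emph{4. Conclusion.} By \eqref{lip} and (C$_1$),
\[
\E\sup_{s\le t}\|Y^{v_k}-X_k\|^2
\le C\,\E\int_0^t\|Y^{v_k}-X_k\|^2ds+C\|D_k\|_2^2 .
\]
Gronwall's lemma and Step 3 give the convergence of the states. By (F) the
terminal costs converge. Finally,
\[
\ell(Y^{v_k},v_k)-\ell^\mu(Y)
=\big[\ell(Y^{v_k},v_k)-\ell(Y,v_k)\big]+\sum_i\chi_i^k\,\ell(Y,u_i).
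\]
The bracket tends to zero in $L^1$ by (L), since
$\rho(\cdot,v_k)\le\sum_i\rho(\cdot,u_i)$. The integral of the sum tends to zero
by \eqref{weak}, or by its analogue on $(0,T)$.
\end{proof}

\noindent\textit{Remark.} By \eqref{ito} and Step 3,
$2\int_\Sigma F_k\cdot\nabla D_k-\|\beta_k\|_2^2\to0$. For controlled noise
$\|\beta_k\|_2$ does not tend to zero in general, and then the gradients do not
converge in $L^p(\Sigma)$.

\subsection{The variational equation}

We return to a fixed control $u$ and $Y=Y^u$. For a mixed control $\mu$ put
\begin{gather*}
\Delta f:=f^\mu(Y)-f(Y,u),\qquad\Delta g:=g^\mu(Y)-g(Y,u),\qquad
B\mu:=(0,\Delta f,\Delta g)\in\mathcal R,\\
\Delta L(\mu):=\E\int_0^T\!\!\int_\Gamma\big(\ell^\mu(Y)-\ell(Y,u)\big)d\xi\,dt .
\end{gather*}
Both $B$ and $\Delta L$ are affine in $\mu$ and vanish at $[u]$. For
$\theta\in(0,1)$ let
\[
\mu_\theta:=(1-\theta)[u]+\theta\mu,\qquad Y^\theta:=Y^{\mu_\theta},\qquad
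Z^\theta:=(Y^\theta-Y)/\theta .
\]
The variational equation is $\Lambda z=B\mu$. The following estimate spares us
from solving it.

\begin{proposition}\label{P:var}
The family $(Z^\theta)$ is bounded in $L^2(\Omega;C([0,T];H))$. There is a
constant $C_*=C_*(p,\delta,c_0,c_1,T)$ such that, for all $z\in\mathcal T$,
\[
\limsup_{\theta\to0}\ \sup_{t\le T}\big(\E\|Z^\theta(t)-z(t)\|^2\big)^{1/2}
\le C_*\|\Lambda z-B\mu\|_{\mathcal R}.
\]
\end{proposition}

\begin{proof}
Let $f_\theta:=\int_0^1f_y^{\mu_\theta}(Y+s\theta Z^\theta)\,ds$, and define
$g_\theta$ in the same way. Both are bounded by $c_1$, and
\[
f^{\mu_\theta}(Y^\theta)-f(Y,u)=\theta(f_\theta Z^\theta+\Delta f),\qquad
g^{\mu_\theta}(Y^\theta)-g(Y,u)=\theta(g_\theta Z^\theta+\Delta g).
\]
The first assertion follows from \eqref{lip} and Gronwall's lemma. By
Lemma \ref{L:frozen}, $\nabla Y^\theta\to\nabla Y$ in $L^p(\Sigma)$. It suffices
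to prove the estimate along sequences $\theta\to0$ on which $Y^\theta$ and
$\nabla Y^\theta$ converge a.e. Then $f_\theta\to f_y$ and $g_\theta\to g_y$ a.e.

Let $z$ have data $(G,\alpha,\beta)$. Then $e:=Z^\theta-z$ is an It\^o process
with data
$(F_\theta-G,\ f_\theta e+r_{1,\theta},\ g_\theta e+r_{2,\theta})$, where
\[
F_\theta:=\frac{\ba(\nabla Y^\theta)-\ba(\nabla Y)}{\theta},\qquad
r_{1,\theta}:=f_\theta z+\Delta f-\alpha,\qquad
r_{2,\theta}:=g_\theta z+\Delta g-\beta .
\]
By dominated convergence, $-r_{1,\theta}$ and $-r_{2,\theta}$ tend in norm to
the last two components of $\Lambda z-B\mu$.

Put $\tau_\theta:=\kappa+|\nabla Y|+|\nabla Y^\theta-\nabla Y|$. Where
$\tau_\theta>0$, define
\[
A_\theta:=A(\nabla Y,\nabla Y^\theta-\nabla Y),\qquad
R_\theta:=\tau_\theta^{2-p}|A_\theta\nabla z-G|^2 .
\]
There $F_\theta-G=A_\theta\nabla e+(A_\theta\nabla z-G)$, so \eqref{secant} and
Young's inequality give
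\begin{equation}\label{lower}
(F_\theta-G)\cdot\nabla e\ge-CR_\theta .
\end{equation}
The set $\{\tau_\theta=0\}$ lies in $N$. On it $F_\theta=\nabla Z^\theta=0$, so
the left side of \eqref{lower} is $G\cdot\nabla z$, which vanishes by
\eqref{test}. Thus \eqref{lower} holds there with $R_\theta:=0$. From
\eqref{ito} and Gronwall's lemma,
\[
\sup_t\E\|e(t)\|^2\le C_*^2\Big(\int_\Sigma R_\theta+\|r_{1,\theta}\|_2^2
+\|r_{2,\theta}\|_2^2\Big).
\]
It remains to show that
$\int_\Sigma R_\theta\to\int_{N^c}w^{-1}|A_0\nabla z-G|^2$.

Off $N$ the integrands converge a.e., by (A$_0$). Where $\tau_\theta>0$ we have
\begin{equation}\label{Rtheta}
R_\theta\le C\big(\tau_\theta^{p-2}|\nabla z|^2+\tau_\theta^{2-p}|G|^2\big).
\end{equation}
On $N$ we have $\tau_\theta\to0$, and the term of \eqref{Rtheta} with a negative
power of $\tau_\theta$ vanishes by \eqref{test}. Hence $R_\theta\to0$ a.e.\ on
$N$. Finally, the right side of \eqref{Rtheta} is at most
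\begin{align*}
&C\big(\tau_\theta^p+|\nabla z|^p+w^{-1}|G|^2\big)&&\text{if }p\ge2,\\
&C\big(w|\nabla z|^2+\tau_\theta^p+|G|^{p'}\big)&&\text{if }p<2 .
\end{align*}
Since $\tau_\theta$ converges in $L^p(\Sigma)$, the $R_\theta$ are uniformly
integrable, and Vitali's theorem completes the proof.
\end{proof}

\subsection{Necessary conditions of optimality}

For $\xi\in\Gamma$, $y,P\in\R$, $v\in U$ and $Q\in K$, the \emph{Hamiltonian} is
\[
\mathcal H(\xi,y,v,P,Q):=f(\xi,y,v)P+g(\xi,y,v)\cdot Q+\ell(\xi,y,v).
\]

\begin{theorem}\label{Th:main}
Assume {\rm(A$_0$), (A$_1$), (C$_0$), (C$_1$), (L), (F)}, with $1<p<\infty$.
Assume also that $n\ge2$, or that $g$ does not depend on $u$. Let $u^*$ be an
optimal control and $Y=Y^{u^*}$. Then the adjoint equation \eqref{adjoint} for
$u^*$ has a solution $(\Pi,P,Q)$ such that, a.e.\ on
$\Omega\times(0,T)\times\Gamma$,
\begin{equation}\label{MP}
\mathcal H\big(\xi,Y(t,\xi),u^*(t,\xi),P(t,\xi),Q(t,\xi)\big)
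=\min_{v\in U}\mathcal H\big(\xi,Y(t,\xi),v,P(t,\xi),Q(t,\xi)\big).
\end{equation}
Its norm in $L^2_w\times\LL^2\times\LL^2_K$ is at most
$C_0:=C_*\big((\E\|\psi_y\|^2)^{1/2}+\sqrt T\,\|\ell_y\|_2\big)$.
\end{theorem}

\noindent\textit{Remark.} Under the hypotheses of \cite{BZ},
Theorem \ref{Th:adj}(iii) identifies $(P,Q)$ with the adjoint process used
there. Differentiating \eqref{MP} along segments of $U$ gives
\cite[Theorem 3.3]{BZ}.

\begin{proof}
We use the notation of the previous subsection with $u=u^*$. Let $\mu$ be a
mixed control. Proposition \ref{P:relax} gives $J(\mu_\theta)\ge J(u^*)$. Hence
\[
0\le\frac{J(\mu_\theta)-J(u^*)}{\theta}
=\E\langle\psi_\theta,Z^\theta(T)\rangle
+\E\int_0^T\langle\ell_\theta,Z^\theta\rangle\,dt+\Delta L(\mu),
\]
where
\[
\psi_\theta:=\int_0^1\psi_y\big(Y(T)+s\theta Z^\theta(T)\big)ds,\qquad
\ell_\theta:=\int_0^1\ell_y^{\mu_\theta}(Y+s\theta Z^\theta)\,ds .
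\]
By (F), (L) and Vitali's theorem, $\psi_\theta\to\psi_y$ in $L^2(\Omega;H)$ and
$\ell_\theta\to\ell_y$ in $\LL^2$. As $(Z^\theta)$ is bounded, we may replace
$\psi_\theta,\ell_\theta$ by their limits with an error $o(1)$. Now write
$Z^\theta=z+(Z^\theta-z)$ and apply Proposition \ref{P:var}. We obtain
\begin{equation}\label{penalty}
\mathcal L(z)+\Delta L(\mu)+C_0\|\Lambda z-B\mu\|_{\mathcal R}\ge0
\qquad\text{for all $z\in\mathcal T$ and all $\mu$.}
\end{equation}

The pairs $(\Lambda z-B\mu,\ \mathcal L(z)+\Delta L(\mu))$ form a convex set
$\mathcal C\subseteq\mathcal R\times\R$ that contains the origin. By
\eqref{penalty}, it does not meet the open convex cone
$\{(r,s)\mid s<-C_0\|r\|_{\mathcal R}\}$. So there is a nonzero pair
$(\pi,\lambda)\in\mathcal R^*\times\R$ such that $\lambda s-\pi(r)$ is
nonnegative on $\mathcal C$ and nonpositive on the cone. The second property
gives $\lambda\ge0$ and $\|\pi\|_{\mathcal R^*}\le\lambda C_0$. Therefore
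$\lambda>0$, and we may take $\lambda=1$. Thus
\[
\mathcal L(z)+\Delta L(\mu)\ge\pi(\Lambda z-B\mu)
\qquad\text{for all $z\in\mathcal T$ and all $\mu$.}
\]
Taking $\mu=[u^*]$ and $\pm z$ shows that $\pi=(\Pi,P,Q)$ solves
\eqref{adjoint}. Taking $z=0$ and $\mu=[v]$ shows that, for every control $v$,
\begin{equation}\label{integral}
\E\int_0^T\!\!\int_\Gamma
\big[\mathcal H(\xi,Y,v,P,Q)-\mathcal H(\xi,Y,u^*,P,Q)\big]d\xi\,dt\ge0 .
\end{equation}

Let $(\bar v_j)$ be dense in $U$, and let $E_j$ be the progressive subset of
$\Omega\times(0,T)\times\Gamma$ on which
$\mathcal H(\xi,Y,\bar v_j,P,Q)<\mathcal H(\xi,Y,u^*,P,Q)$. The field equal to
$\bar v_j$ on $E_j$ and to $u^*$ elsewhere is a control. By \eqref{integral},
$E_j$ is a null set. Since $\mathcal H$ is continuous in $v$, \eqref{MP} holds
outside $\bigcup_jE_j$.
\end{proof}

\noindent\textbf{Example.} Let $U$ be a closed interval and let $g$ be
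independent of $u$. On $\Gamma$, let $f=f_0(\xi,y)+u$ and
$\ell=\ell_0(\xi,y)+u^2/2$. By \eqref{MP}, an optimal control is the projection
of $-P|_\Gamma$ onto $U$. If $p\le2$ or $\kappa>0$, Theorem \ref{Th:adj}(ii) and
the trace theorem give
\[
u^*\in L^r\big(\Omega\times(0,T);W^{1-1/r,r}(\Gamma)\big),\qquad
r=\min\{p,2\}.
\]
This gain of regularity holds in particular for the singular $p$-Laplacian.

\subsection{Sufficient conditions of optimality}

The usual convexity argument shows that \eqref{MP} characterizes optimality in a
class of problems with no convexity in the control.

\begin{proposition}
Under the hypotheses of Theorem \ref{Th:main}, let $p=2$ and let $\ba(x,\cdot)$
be affine. Suppose that $f_y,g_y$ depend only on $x$, that $\ell_y$ does not
depend on $u$, and that $\ell,\psi$ are convex in $y$. Then a control $u^*$ is
optimal if and only if its adjoint equation has a solution satisfying
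\eqref{MP}.
\end{proposition}

\begin{proof}
Necessity is Theorem \ref{Th:main}. For any control $v$, the difference
$z=Y^v-Y^{u^*}$ is a test process with $\Lambda z=B[v]$. By convexity,
\eqref{adjoint} and \eqref{MP},
\[
J(v)-J(u^*)\ge\mathcal L(z)+\Delta L([v])=\pi(B[v])+\Delta L([v])\ge0 .\qedhere
\]
\end{proof}

\section{Sharpness of the assumptions}

In the next two propositions $p=2$, $y_0=0$, $f=0$ and $U=\{0,1\}$, and only
$W_1$ enters the equation. The adjoint process is therefore unique. The first
example is the familiar obstruction that leads to Peng's second order term.

\begin{proposition}
For $n=1$ and controlled noise, an optimal control may violate \eqref{MP}.
\end{proposition}

\begin{proof}
Take $\OO=(0,1)$, $\ba(\zeta)=\zeta$, the noise $u\one_\Gamma\,dW_1$, and
$\psi=3y^2$, $\ell=-u\one_\Gamma$. Since $m(\bar\OO)=3$,
\[
3\,\E\|Y^u(T)\|^2\ge\E\langle Y^u(T),1\rangle^2
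=\E\int_0^T\big(u(t,0)+u(t,1)\big)^2dt\ge\E\int_0^T\!\!\int_\Gamma u\,d\xi\,dt .
\]
So $u^*=0$ is optimal. Its adjoint process is zero, and $\mathcal H=-v$ is not
minimal at $v=0$.
\end{proof}

The second example shows that spatial oscillation and parabolic smoothing alone
do not explain Theorem \ref{Th:main}: the location of the noise matters.

\begin{proposition}\label{P:interior}
Let $n\ge2$, and let the controls be fields on a ball $\OO'$ compactly contained
in $\OO$, instead of fields on $\Gamma$. There are data satisfying all the other
hypotheses, and an optimal control, for which the analogue of \eqref{MP} fails
everywhere on $\Omega\times(0,T)\times\OO'$.
\end{proposition}

\begin{proof}
Let $\phi(\zeta):=\sqrt{1+|\zeta|^2}-1$ and
$\ba(\zeta):=\zeta+\frac12\phi(\zeta)e_1$, where $e_1$ is the first coordinate
vector. Then (A$_0$) and (A$_1$) hold with $p=2$ and $\delta=\frac12$. Extend
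$u$ by zero outside $\OO'$, and let
\[
dY=\Dv\ba(\nabla Y)\,dt+u\,dW_1,\qquad I:=\int_\Sigma u,\qquad
\mathcal N:=\E\|Y(T)\|^2+\|Y\|_2^2+\int_\Sigma\phi(\nabla Y).
\]
We claim that $\mathcal N\ge cI$, with $c>0$ independent of $u$.

By \eqref{ito}, $\int_\Sigma|\nabla Y|^2\le I$. Let $\vartheta$ solve
$d\vartheta=\Delta\vartheta\,dt+u\,dW_1$ in $\R^n$, with $\vartheta(0)=0$.
Krylov's estimate \cite[Section 4]{Kry} states that, for $q\ge2$,
\[
\E\int_0^T\|\vartheta\|_{W^{1,q}(\R^n)}^q\,dt
\le C(n,q,T)\,\E\int_0^T\|u\|_{L^q(\R^n)}^q\,dt=C(n,q,T)\,I .
\]
So $\Theta:=|\vartheta|+|\nabla\vartheta|$ satisfies
$\int_\Sigma(\Theta^2+\Theta^4)\le CI$. The energy identity also gives
$\E\|\vartheta(T)\|_{L^2(\R^n)}^2\le I$. Choose $\chi\in C_c^\infty(\OO)$ with
$\chi=1$ on $\OO'$. Then $\chi\vartheta$ is an It\^o process with flux
$\chi\nabla\vartheta$, drift $-\nabla\chi\cdot\nabla\vartheta$ and noise
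$u\,dW_1$. Polarizing \eqref{ito}, we get
\begin{align*}
I&=\E\langle Y(T),\chi\vartheta(T)\rangle
+\int_\Sigma\big[\ba(\nabla Y)\cdot\nabla(\chi\vartheta)
+\nabla\vartheta\cdot\nabla(\chi Y)\big]\\
&\le C\sqrt{\mathcal NI}+C\int_\Sigma|\nabla Y|\,\Theta .
\end{align*}
Young's inequality, applied separately for $|\zeta|\le1$ and $|\zeta|>1$, gives
\[
|\zeta|\Theta\le\varepsilon(\Theta^2+\Theta^4+|\zeta|^2)
+C_\varepsilon\phi(\zeta).
\]
Thus $I\le C\varepsilon I+C_\varepsilon\mathcal N$, which proves the claim.

Testing the state equation with the function $x_1$ gives
\[
\int_\Sigma\phi(\nabla Y)=-2\,\E\langle Y(T),x_1\rangle
-2\,\E\int_0^T\!\!\int_\Gamma Y\nu_1\,d\xi\,dt .
\]
Choose $\psi=y^2-2x_1y$ and $\ell=y^2-2\nu_1y\one_\Gamma-c\,u\one_{\OO'}$. Then
$J(u)=\mathcal N-cI\ge0=J(0)$, so $u^*=0$ is optimal. Its state is zero and
$A_0$ is the identity. Substitution in \eqref{bsde} shows that the adjoint
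process is $P=-2x_1$, $Q=0$. On $\OO'$ the Hamiltonian is therefore $-cv$, which
is not minimal at $v=0$.
\end{proof}

\noindent\textit{Remark.} Proposition \ref{P:relax} does not extend to bounded
fluxes such as $\zeta/\sqrt{1+|\zeta|^2}$. Let $\OO$ be a ball, $T<1$ and
$U=\{-1,1\}$. Suppose that
$Y(T)=\int_0^T\Dv F\,dt+\int_0^Tu\one_\Gamma\,dW_1\in H$ with $|F|\le1$, the
identity being tested against Lipschitz functions. Test it with
$\varphi\,(1-\operatorname{dist}(\cdot,\Gamma)/\varepsilon)^+$, where $\varphi$
is smooth, and let $\varepsilon\to0$. We find
$|Y(T)-\int_0^Tu\,dW_1|\le T$ a.e.\ on $\Gamma$. Hence
$\E\,Y(T,\xi)^2\ge(\sqrt T-T)^2>0$ for every control and a.e.\ $\xi$, whereas
the mixed control $\frac12[1]+\frac12[-1]$ has the zero state.

\begin{thebibliography}{99}

\bibitem{BZ} S. Bonaccorsi, A. Z\u{a}linescu, \emph{Maximum principle for an
optimal control problem associated to a SPDE with nonlinear boundary
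conditions}, arXiv:1703.07702.

\bibitem{Cas} E. Casas, \emph{Pontryagin's principle for state-constrained
boundary control problems of semilinear parabolic equations}, SIAM J. Control
Optim. 35 (1997), 1297--1327.

\bibitem{CF} E. Casas, L. A. Fern\'andez, \emph{Distributed control of systems
governed by a general class of quasilinear elliptic equations}, J. Differential
Equations 104 (1993), 20--47.

\bibitem{CFY} E. Casas, L. A. Fern\'andez, J. Yong, \emph{Optimal control of
quasilinear parabolic equations}, Proc. Roy. Soc. Edinburgh Sect. A 125 (1995),
545--565.

\bibitem{CFVZ} I. Ciotir, N. Forcadel, P. Visconti, H. Zidani, \emph{Optimality
conditions for control systems governed by monotone stochastic evolution
equations}, arXiv:2512.20505.

\bibitem{Cla} F. H. Clarke, \emph{Optimization and Nonsmooth Analysis}, Wiley,
1983.

\bibitem{Coa} E. A. Coayla-Teran, \emph{Necessary conditions for optimal control
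of SPDE with locally monotone coefficients}, arXiv:1910.04186.

\bibitem{DM} K. Du, Q. Meng, \emph{A maximum principle for optimal control of
stochastic evolution equations}, SIAM J. Control Optim. 51 (2013), 4343--4362.

\bibitem{FHT} M. Fuhrman, Y. Hu, G. Tessitore, \emph{Stochastic maximum
principle for optimal control of SPDEs}, Appl. Math. Optim. 68 (2013), 181--217.

\bibitem{Gua} G. Guatteri, \emph{Stochastic maximum principle for SPDEs with
noise and control on the boundary}, Systems Control Lett. 60 (2011), 198--204.

\bibitem{GS} I. Gy\"ongy, D. \v{S}i\v{s}ka, \emph{It\^o formula for processes
taking values in intersection of finitely many Banach spaces}, Stoch. Partial
Differ. Equ. Anal. Comput. 5 (2017); arXiv:1609.01320.

\bibitem{Kry} N. V. Krylov, \emph{An analytic approach to SPDEs}, in: Stochastic
Partial Differential Equations: Six Perspectives, Amer. Math. Soc., 1999,
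185--242.

\bibitem{LY} X. Li, J. Yong, \emph{Optimal Control Theory for Infinite
Dimensional Systems}, Birkh\"auser, 1995.

\bibitem{LL} H. Lou, S. Luan, \emph{Optimality conditions for optimal control of
multisolution $p$-Laplacian elliptic equations}, arXiv:1901.02588.

\bibitem{LZ} Q. L\"u, X. Zhang, \emph{General Pontryagin-Type Stochastic Maximum
Principle and Backward Stochastic Evolution Equations in Infinite Dimensions},
Springer, 2014.

\bibitem{Maj} A. K. Majee, \emph{Stochastic optimal control of a evolutionary
$p$-Laplace equation with multiplicative L\'evy noise}, arXiv:1907.03412.

\bibitem{Mur} F. Murat, \emph{Compacit\'e par compensation}, Ann. Scuola Norm.
Sup. Pisa Cl. Sci. (4) 5 (1978), 489--507.

\bibitem{Par} \'E. Pardoux, \emph{\'Equations aux d\'eriv\'ees partielles
stochastiques non lin\'eaires monotones}, Thesis, Universit\'e Paris-Sud, 1975.

\bibitem{Pen} S. Peng, \emph{A general stochastic maximum principle for optimal
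control problems}, SIAM J. Control Optim. 28 (1990), 966--979.

\bibitem{PR} C. Pr\'ev\^ot, M. R\"ockner, \emph{A Concise Course on Stochastic
Partial Differential Equations}, Lecture Notes in Math. 1905, Springer, 2007.

\bibitem{SW} W. Stannat, L. Wessels, \emph{Peng's maximum principle for
stochastic partial differential equations}, SIAM J. Control Optim. 59 (2021);
arXiv:2105.05194.

\end{thebibliography}

\end{document}
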